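\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{Robust Sparse Observability of Totally Positive Systems without Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an $n$-dimensional linear system with a $K$-sparse initial state is observed in noise at $m$ arbitrary times. Fitting the best sparse state is intractable for general observation matrices, and the usual efficient methods need well-conditioned columns. We remove this requirement for all totally positive observation matrices. These include the matrices of diagonal systems with distinct positive eigenvalues and of diffusion chains observed at one end. For any data $y$, a deterministic polynomial-time algorithm finds a state with $O(K\log^3n\,\log(1/\epsilon))$ non-zeros whose squared residual is within $\epsilon\|y\|^2$ of that of the best $K$-sparse state. With $K^3$ non-zeros, up to logarithmic factors, it attains $1+\epsilon$ times the best residual. Nothing is assumed about signs, separation, amplitudes or conditioning. In Gaussian noise, the output is estimated at the optimal rate $K\sigma^2$ up to logarithmic factors in $n$ and the signal-to-noise ratio. The main tool is a pointwise splitting theorem for totally positive matrices.
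\end{abstract}

\section{Introduction}

Observability concerns what the outputs of a system reveal about its initial state. When few components of that state are excited, few outputs are needed. Dai and Y\"uksel \cite{DY} developed this idea with networked systems in view, where the receiver does not choose the times at which outputs arrive. Their results concern exact data. They remarked that their algebraic decoder for diagonal systems does not tolerate noise, and they proposed a robust formulation as the next problem.

The difficulty in the robust problem is computational. Trying all supports gives the best sparse explanation of noisy data, but takes about $n^K$ steps. Guarantees for convex and greedy methods depend on incoherence, restricted isometry or a restricted condition number. Observation matrices often have none of these properties. Two modes with nearby decay rates, or two nearby heat sources, produce almost parallel outputs.

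In this paper, we show that total positivity can take the place of conditioning. For every totally positive observation matrix, the fit achieved by exhaustive search can be matched in polynomial time by a state with a controlled number of additional non-zeros. The bounds do not involve the entries of the matrix.

Section \ref{sec:problem} gives the model and reviews earlier work, and Section \ref{sec:prelim} collects preliminaries. Arbitrary disturbances are treated in Section \ref{sec:det} and Gaussian noise in Section \ref{sec:sto}. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:end} discusses what remains open.

\section{Problem Formulation}\label{sec:problem}

Let the system be $x_{t+1}=Ax_t$ or $\dot x=Ax$, with state in $\R^n$. The scalar output $Cx_t$ is received, with errors, at times $t_1<\dots<t_m$. The data are
\[
y=Mx_0+e,
\]
where the $j$th row of $M\in\R^{m\times n}$ is $CA^{t_j}$ or $Ce^{t_jA}$, respectively.

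Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. For $S\subseteq[n]$, let $V_S$ be the span of the columns $M_i$, $i\in S$, and let $\Pi_S$ be the orthogonal projection onto $V_S^\perp$. Thus $\Pi_Sy$ is the residual of the least-squares fit supported on $S$. For $1\le K\le n$, our benchmark is
\[
\opt=\min_{\|x\|_0\le K}\|y-Mx\|.
\]

\begin{defn}
A matrix is \emph{totally positive} (TP) if all its minors are positive, and \emph{totally nonnegative} (TN) if all its minors are nonnegative.
\end{defn}

Permuting the columns, or multiplying them by non-zero scalars, does not change the problem.

\begin{prop}\label{prop:systems}
Up to these operations, $M$ is TP in each of the following cases.
\begin{enumerate}
\item The system is $x_{t+1}=Ax_t$, the matrix $A$ is diagonal with distinct positive entries, $C$ has no zero entry, and the times are arbitrary.
\item The system is $\dot x=Ax$, the matrix $A$ is tridiagonal with positive sub- and superdiagonal, $C=[1,0,\dots,0]$, and the times are arbitrary positive numbers.
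\end{enumerate}
\end{prop}
\begin{IEEEproof}See Section \ref{pf:systems}.\end{IEEEproof}

The first case is the diagonal model of \cite{DY} with a positive spectrum. The second covers inhomogeneous heat rods, RC ladders and birth--death chains, with sparsity in the physical coordinates. Our results use only total positivity, so they also apply to Gaussian deconvolution from arbitrarily placed samples.

For general matrices, greedy and thresholding methods approach $\opt$ with a number of non-zeros that grows with a condition number \cite{Nat,DK,AS}. Some assumption is necessary. Under a standard complexity hypothesis, no efficient method can guarantee a small residual with $K2^{\log^{1-\delta}n}$ non-zeros, even when $\opt=0$ \cite{FKT}.

Results for kernels of the kind considered here assume nonnegative sources \cite{SRR,ETTTT}, or allow signs but require separation \cite{BLPF}. Separation has been removed for sums of sinusoids when the algorithm chooses the sampling times \cite{CKPS,CCSW}, and for linear recurrences observed at consecutive times \cite{Ost}. We know of no earlier efficient approximation guarantee for noisy data that covers all TP matrices and all signed states without a dependence on conditioning.

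Throughout, \emph{polynomial time} means a number of arithmetic operations and comparisons polynomial in $m$, $n$ and $\log(1/\epsilon)$. All our algorithms are deterministic.

\section{Preliminaries and Total Positivity}\label{sec:prelim}

Let $\Sigma$ denote the diagonal matrix, of the appropriate size, with entries $(-1)^l$. We use three standard facts. See \cite{Pin} for the first two and \cite{Roc} for the third.
\begin{enumerate}
\item[(P1)] Products and direct sums of TN matrices are TN. If $G$ is TN and invertible, then $\Sigma G^{-1}\Sigma$ is TN.
\item[(P2)] Every TN matrix is a limit of TP matrices.
\item[(P3)] A \emph{circuit} of a subspace of $\R^m$ is a non-zero element of minimal support. Every vector $v$ in the subspace is a sum of at most $m$ circuits whose non-zero entries have the signs of the corresponding entries of $v$. Elimination finds such a decomposition in polynomial time.
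\end{enumerate}
If $M$ is TP, Cramer's rule shows that a circuit of $V_S^\perp$ has exactly $|S|+1$ non-zero entries, and that they alternate in sign.

Functions $u_0,\dots,u_q$ on $[N]$, with $N>q$, form a \emph{Markov system} if
\[
\det\big(u_a(j_b)\big)_{0\le a,b\le r}>0\qquad\text{for all } r\le q\text{ and } j_0<\dots<j_r.
\]
If these determinants have a common non-zero sign for each $r$, we obtain a Markov system by changing the signs of some $u_a$.

For a function $\zeta$ on $[N]$, the \emph{divided difference} $\delta_r\zeta(j)$ is the coefficient of $u_r$ in the combination of $u_0,\dots,u_r$ that agrees with $\zeta$ at $j,\dots,j+r$. Equivalently,
\begin{equation}\label{eq:cramer}
\delta_r\zeta(j)=\frac{\det[u_0,\dots,u_{r-1},\zeta]_{j,\dots,j+r}}{\det[u_0,\dots,u_{r-1},u_r]_{j,\dots,j+r}},\qquad 1\le j\le N-r.
\end{equation}

Sign changes are counted after deleting zeros. For a non-zero sequence, let $Z$ be the number of its sign changes, plus the number of its leading zeros, plus the number of its trailing zeros. The next lemma consists of the recurrence of \cite{Muh} and a form of Rolle's theorem.

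\begin{lem}\label{lem:markov}
Let $u_0,\dots,u_q$ be a Markov system.
\begin{enumerate}
\item[(a)] For $r<q$,
\[
\delta_r\zeta(j+1)-\delta_r\zeta(j)=\theta_r(j)\,\delta_{r+1}\zeta(j),\qquad
\theta_r(j):=\delta_ru_{r+1}(j+1)-\delta_ru_{r+1}(j)>0.
\]
\item[(b)] If $\zeta$ is in the span of the system and $r\le q$, then $\delta_r\zeta\equiv0$ or $Z(\delta_r\zeta)\le q-r$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $\sum_{a\le r+1}c_au_a$ agree with $\zeta$ at $j,\dots,j+r+1$. Then $\delta_r\zeta=c_r+c_{r+1}\delta_ru_{r+1}$ at both $j$ and $j+1$, which gives the identity. Now take $\zeta$ to be the indicator of $j+r+1$. By \eqref{eq:cramer}, $\delta_r\zeta(j)=0$, while $\delta_r\zeta(j+1)$ and $\delta_{r+1}\zeta(j)$ are positive. Hence $\theta_r(j)>0$.

For (b), use downward induction from $r=q$, where $\delta_q\zeta$ is constant. Suppose $\delta_r\zeta\not\equiv0$ has $s$ sign changes, $a$ leading zeros and $b$ trailing zeros, with $s+a+b\ge1$. Let $c$ count the positive numbers among $a,b$. The sequence of successive differences has $s+c\ge1$ non-zero entries of alternating sign, and at least $a+b-c$ leading and trailing zeros. By (a), $\delta_{r+1}\zeta\not\equiv0$ and $Z(\delta_{r+1}\zeta)\ge Z(\delta_r\zeta)-1$.
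\end{IEEEproof}

\section{The Deterministic Model}\label{sec:det}

In this section $M$ is TP and $y\in\R^m$ is arbitrary.

The obstacle to efficient search is cancellation: two groups of columns may make huge contributions whose sum is small. Our first result says that a short wall of columns placed between the groups absorbs all such cancellation. We write $L<W$ if every element of $L$ is smaller than every element of $W$, and $\odot$ for the entrywise product.

\begin{thm}[Splitting]\label{thm:split}
Let $L,W,R,S\subseteq[n]$ be disjoint, with $L<W<R$ and $|W|\ge|L|+|R|-1$. Let $f=f_L+f_R+f_S$, where $f_L\in V_L$, $f_R\in V_R$ and $f_S\in V_S$. Then there is $\chi\in[0,1]^m$ such that
\[
\chi\odot f-f_L\in V_{S\cup W}\qquad\text{and}\qquad(1-\chi)\odot f-f_R\in V_{S\cup W}.
\]
Consequently,
\begin{equation}\label{eq:split}
\|\Pi_{S\cup W}f_L\|^2+\|\Pi_{S\cup W}f_R\|^2\le\|\Pi_S(f_L+f_R)\|^2.
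\end{equation}
\end{thm}
\begin{IEEEproof}See Section \ref{pf:split}.\end{IEEEproof}

\begin{rem}
The case $|L|=1$ is closely related to Smith's improvement theorem for Descartes systems \cite{Smi}. The proof adapts the monotone interpolation behind the Chebyshev--Markov--Stieltjes inequalities \cite{KS}.

The size of the wall cannot be reduced in general. Take $S=\emptyset$ and $|L|=1$, and choose $f$ vanishing in $|R|$ rows with $f_L\ne0$. Then $\chi\odot f$ is a nontrivial combination of $|W|+1$ columns vanishing in those rows, which forces $|W|\ge|R|$.
\end{rem}

Inequality \eqref{eq:split} has constant one, so it can be applied recursively. This gives an approximation whose sparsity is nearly linear in $K$. Put $d=\lceil\log_2(n+1)\rceil$.

\begin{thm}\label{thm:add}
Given $0<\epsilon<1$ and $S_0\subseteq[n]$, one can find in polynomial time a set $S\supseteq S_0$ with
\[
|S\setminus S_0|\le32\,d^3K\big(1+\ln(1/\epsilon)\big)
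\qquad\text{and}\qquad
\|\Pi_Sy\|^2\le\opt^2+\epsilon\|\Pi_{S_0}y\|^2.
\]
In particular, for $S_0=\emptyset$ the additive error is at most $\epsilon\|y\|^2$.
\end{thm}
\begin{IEEEproof}See Section \ref{pf:add}.\end{IEEEproof}

The search follows the recursive greedy pattern of Chekuri and P\'al \cite{CP}, with \eqref{eq:split} in place of submodularity. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} used recursive separators for sparse regression when the dependency graph has small treewidth. No conditional independence is available here, and the walls only separate sparse combinations.

To match $\opt$ within a constant factor, Theorem \ref{thm:add} alone needs more and more columns as $\opt/\|y\|\to0$. A suitable starting set removes this dependence.

\begin{prop}\label{prop:coarse}
One can find in polynomial time a set $S_0$ with
\[
|S_0|\le512K^3\qquad\text{and}\qquad\|\Pi_{S_0}y\|\le\sqrt m\,(11K)^{48K^2}\opt.
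\]
\end{prop}
\begin{IEEEproof}See Section \ref{pf:coarse}.\end{IEEEproof}

The factor is large, but it does not depend on the entries of $M$ or $y$, and only its logarithm enters the next result.

\begin{thm}\label{thm:mult}
Given $0<\epsilon<1$, one can find in polynomial time a state $\hat x$ with
\[
\|y-M\hat x\|^2\le(1+\epsilon)\min_{\|x\|_0\le K}\|y-Mx\|^2
\]
and
\[
\|\hat x\|_0=O\Big(K\log^3(2n)\,\big[K^2\log(2K)+\log(m/\epsilon)\big]\Big).
\]
The implied constant is absolute.
\end{thm}
\begin{IEEEproof}
Take $S_0$ from Proposition \ref{prop:coarse}. Apply Theorem \ref{thm:add} with accuracy $\epsilon\,m^{-1}(11K)^{-96K^2}$, and let $\hat x$ be a least-squares solution supported on $S$.
\end{IEEEproof}

We now apply this to the robust formulation of \cite{DY}, in which the initial state is a sparse vector plus a small perturbation. Let $\gamma_s$ be the minimum of $\|Mx\|$ over $s$-sparse unit vectors. Total positivity gives $\gamma_s>0$ for $s\le m$.

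\begin{cor}\label{cor:robust}
Let $y=M(x+w)+e$ with $\|x\|_0\le K$, and put $\beta=\|Mw+e\|$. The state $\hat x$ of Theorem \ref{thm:mult} is computed without knowledge of $\beta$ and satisfies $\|M(\hat x-x)\|\le3\beta$. If $s=\|\hat x\|_0+K\le m$, then also $\|\hat x-x\|\le3\beta/\gamma_s$.
\end{cor}
\begin{IEEEproof}
Since $\opt\le\beta$, the triangle inequality gives $\|M(\hat x-x)\|\le(1+\sqrt2)\beta$. The vector $\hat x-x$ is $s$-sparse.
\end{IEEEproof}

\section{The Stochastic Model}\label{sec:sto}

Now let $x_0$ be $K$-sparse and $e\sim N(0,\sigma^2I_m)$, with $\sigma>0$ known and $m\ge K$. Even when the support is known, the minimax mean squared error for estimating $Mx_0$ is $K\sigma^2$. Exhaustive search achieves $O(K\sigma^2\log n)$ \cite{RWY}, while the corresponding guarantee for the Lasso involves a restricted eigenvalue \cite{BRT}.

The closest result without such an assumption is that of Ostrovskii \cite{Ost}. It gives a nearly optimal rate for all recurrences of order $K$, including those with complex roots, but it relies on shift invariance and consecutive observations. The next theorem needs neither, and its estimate is the output of a sparse state of the given system.

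\begin{thm}\label{thm:gauss}
For every TP matrix $M$, there is an estimator $\hat x$, computable in time polynomial in $m$ and $n$, with the following property. For every $K$-sparse $x_0$ and $0<\delta<1/2$, with probability at least $1-2\delta$,
\[
\|M(\hat x-x_0)\|^2\le c\,\sigma^2\big(K\Lambda\ln^4(2n)+\ln(1/\delta)\big),
\]
where $c$ is an absolute constant and
\[
\Lambda=\min\big\{\ln(2+\|y\|^2/\sigma^2),\ K^2\ln(2K)+\ln m\big\}.
\]
\end{thm}
\begin{IEEEproof}See Section \ref{pf:gauss}.\end{IEEEproof}

Thus the rate is optimal up to logarithmic factors whenever $\|y\|/\sigma$ is polynomially bounded, however large the entries of $x_0$ may be. At every signal-to-noise ratio, it is at most $K^3\sigma^2$ up to logarithmic factors.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:systems}}\label{pf:systems}

In the first case, order the eigenvalues $\lambda_i$ increasingly and divide column $i$ by the $i$th entry of $C$. The result is the generalized Vandermonde matrix $(\lambda_i^{t_j})$, which is TP \cite{Pin}.

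In the second case, $e^{tA}$ is TP for every $t>0$ by a theorem of Schwarz \cite{Sch}; see also \cite[Theorem 6]{MS}. Write $M(t_1,\dots,t_q)$ for the observation matrix at $q\le n$ increasing positive times. It suffices to show that its $q\times q$ minors are positive. This is clear for $q=1$. For $q>1$,
\[
M(t_1,\dots,t_q)=\begin{bmatrix}C\\ M(t_2-t_1,\dots,t_q-t_1)\end{bmatrix}e^{t_1A}.
\]
By induction, a maximal minor of the first factor is positive if it uses the first column, and it is zero otherwise. The Cauchy--Binet formula completes the proof.

\subsection{Proof of Theorem \ref{thm:split}}\label{pf:split}

The two inclusions are equivalent, since their left sides add up to $f_S$. They imply \eqref{eq:split}: choose $f_S$ so that $f=\Pi_S(f_L+f_R)$, and use $\chi_j^2+(1-\chi_j)^2\le1$. If $L$ or $R$ is empty, take $\chi=0$ or $\chi=1$, respectively. Otherwise put $k=|L|+|R|$ and shrink $W$ so that $|W|=k-1$.

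\emph{Duality.} The set $\{\chi\odot f:\chi\in[0,1]^m\}+V_{S\cup W}$ is closed and convex. By separation, it contains $f_L$ provided that
\begin{equation}\label{eq:dual}
\langle v,f_L\rangle\le\sum_j\max(v_jf_j,0)\qquad\text{for all }v\in V_{S\cup W}^\perp.
\end{equation}
Both sides are additive over the decomposition in (P3), so we may assume that $v$ is a circuit. Deleting the rows outside its support, we may also assume that $m=|S|+k$.

\emph{A Markov system.} Let $e_1,\dots,e_m$ be the coordinate vectors, and consider
\[
\big[\,M,\ e_m,\ -e_{m-1},\ \dots,\ (-1)^{m-1}e_1\,\big].
\]
Expansion along the coordinate columns shows that every maximal minor equals a minor of $M$, or $1$. All maximal minors are therefore positive. This remains true if the first column is moved to the end and multiplied by $(-1)^{m-1}$. Repeat that move until the last column of $W$ is at the end, and call the resulting matrix $\tilde M$.

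Let $\mathcal A$ be the ordered set consisting of the columns of $R$, then the coordinate columns, then the columns of $L$. This is their order in $\tilde M$, and all of them precede $W$. For $w\in\R^m$, define
\[
\psi_w(p)=\frac{\langle w,\tilde M_p\rangle}{\langle v,\tilde M_p\rangle},\qquad p\in\mathcal A.
\]
The denominator is non-zero because the columns in $S\cup W\cup\{p\}$ form a basis.

Choose $W=W_0\supset W_1\supset\dots\supset W_{k-1}=\emptyset$ by removing one element at a time. Choose $w_0=v,w_1,\dots,w_{k-1}$ so that $w_0,\dots,w_r$ is a basis of $V_{S\cup W_r}^\perp$ for each $r$. There is a constant $c_r\ne0$ such that
\[
\det\big(\langle w_a,\tilde M_{p_b}\rangle\big)_{0\le a,b\le r}
=c_r\det\big[\tilde M_{p_0},\dots,\tilde M_{p_r},\tilde M_{S\cup W_r}\big],
\]
because both determinants define non-zero volume forms on $\R^m/V_{S\cup W_r}$.

For $p_0<\dots<p_r$ in $\mathcal A$, the determinant on the right has sign $\prod_b(-1)^{s(p_b)}$, where $s(p)$ counts the columns of $S$ preceding $p$ in $\tilde M$. The case $r=0$ shows that $\langle v,\tilde M_p\rangle$ has the sign of $c_0(-1)^{s(p)}$. The factors $(-1)^{s(p_b)}$ therefore cancel in $\det(\psi_{w_a}(p_b))$. Hence, up to signs, $\psi_{w_0}\equiv1,\psi_{w_1},\dots,\psi_{w_{k-1}}$ is a Markov system on $\mathcal A$.

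\emph{Interpolation.} Since $|L\cup R|=k$, there is $w\in V_S^\perp$ with $\psi_w=0$ on $R$ and $\psi_w=1$ on $L$. Here $\delta_0\psi_w=\psi_w$. By Lemma \ref{lem:markov}(a), the sequence $\delta_1\psi_w$ is non-zero and has at least $|R|-1$ leading zeros and $|L|-1$ trailing zeros. Lemma \ref{lem:markov}(b) gives $Z(\delta_1\psi_w)\le k-2$, so it has no sign change. Thus $\psi_w$ is monotone.

Evaluating $\psi_w$ at the coordinate columns gives $0\le w_j/v_j\le1$ for all $j$. Finally, $w-v\perp V_L$ and $w\perp V_{R\cup S}$, so
\[
\langle v,f_L\rangle=\langle w,f\rangle=\sum_j\frac{w_j}{v_j}\,v_jf_j\le\sum_j\max(v_jf_j,0).
\]
This proves \eqref{eq:dual} and the theorem.

\subsection{Proof of Theorem \ref{thm:add}}\label{pf:add}

Define the gain from adding $T$ to $S$ by
\[
g(T\mid S)=\|\Pi_Sy\|^2-\|\Pi_{S\cup T}y\|^2=\|(\Pi_S-\Pi_{S\cup T})y\|^2.
\]
Let $\mathcal K=\{0,1,2,4,8,\dots\}$. The \emph{class} of an integer $j\ge0$ is the least element of $\mathcal K$ that is at least $j$.

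Fix a price $\mu>0$ per column. The procedure $\mathrm{Search}(h,I,k,S)$ takes an integer $h\ge0$, a class $k\in\mathcal K$, and disjoint sets $I,S\subseteq[n]$ with $|I|<2^h$. It returns an ordered list of distinct elements of $I$, as follows.
\begin{enumerate}
\item If $k=0$ or $I=\emptyset$, return the empty list.
\item Let $W$ consist of the middle $\min(k,|I|)$ elements of $I$. The parts of $I$ to the left and right of $W$ each have fewer than $2^{h-1}$ elements.
\item For both orderings $(I_1,I_2)$ of these parts, and each $k_1\in\{k,\lfloor k/2\rfloor\}$, compute
\[
T_1=\mathrm{Search}(h-1,I_1,k_1,S\cup W).
\]
With this $T_1$, for each $k_2\in\mathcal K$ with $k_2\le k/2$, compute
\[
T_2=\mathrm{Search}(h-1,I_2,k_2,S\cup W\cup T_1).
\]
Each concatenation $(W,T_1,T_2)$ is a candidate.
\item Among these candidates and the empty list, return a list $T$ maximizing $h\,g(T\mid S)-\mu|T|$.
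\end{enumerate}

The classes of the calls in step 3 add up to at most $2(3k/2+2k)=7k$. By induction, the whole recursion contains at most $8^hk$ calls that get past step 1. For $h=d$ and $k<2K$, this is at most $16n^3K$. The procedure therefore runs in polynomial time.

\begin{lem}\label{lem:search}
Let $T=\mathrm{Search}(h,I,k,S)$.
\begin{enumerate}
\item[(a)] If $j$ has class $k$, and $f\in V_X$ with $X\subseteq I$ and $|X|\le j$, then
\[
h\,g(T\mid S)-\mu|T|\ \ge\ 2\langle y,\Pi_Sf\rangle-2h\|\Pi_Sf\|^2-2\mu hj.
\]
\item[(b)] Every initial segment $T'$ of $T$ satisfies $h\,g(T'\mid S)\ge\mu(|T'|-hk)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Both claims are immediate if $k=0$ or $I=\emptyset$. We use induction on $h$.

(a) Write $f=f_1+f_2+f_W$ according to the partition of $X$ by $I_1,I_2,W$. Choose integers $j_i\ge|X\cap I_i|$ with $j_1+j_2=j$, and label the parts so that $j_1\ge j_2$. Then $k/4<j_1\le k$ and $j_2\le k/2$. Step 3 therefore tries the classes of $j_1$ and $j_2$. It suffices to prove the inequality for the resulting candidate $(W,T_1,T_2)$.

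Put $S'=S\cup W$, $S''=S'\cup T_1$ and $\nu=\|\Pi_Sf\|$. We claim that
\begin{equation}\label{eq:children}
\|\Pi_{S'}f_1\|^2+\|\Pi_{S'}f_2\|^2\le\nu^2.
\end{equation}
This is trivial if $W=I$. Otherwise $|W|=k\ge|X|$, so $|W\setminus X|\ge|X\setminus W|$. Apply \eqref{eq:split} with the wall $W\setminus X$, and with $S\cup(X\cap W)$ in place of $S$. Its right side is $\|\Pi_{S\cup(X\cap W)}f\|^2\le\nu^2$, which proves the claim.

Let $g_0,g_1,g_2$ be the successive gains of $W,T_1,T_2$. We have
\[
\Pi_Sf=(\Pi_S-\Pi_{S'})f+(\Pi_{S'}-\Pi_{S''})f_2+\Pi_{S'}f_1+\Pi_{S''}f_2.
\]
The two differences of projections are themselves orthogonal projections. By Cauchy--Schwarz and \eqref{eq:children},
\[
2\langle y,(\Pi_S-\Pi_{S'})f\rangle\le g_0+\nu^2,\qquad
2\langle y,(\Pi_{S'}-\Pi_{S''})f_2\rangle\le g_1+\nu^2.
\]
The induction hypothesis, \eqref{eq:children} and $\|\Pi_{S''}f_2\|\le\|\Pi_{S'}f_2\|$ give
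\[
2\langle y,\Pi_{S'}f_1+\Pi_{S''}f_2\rangle\le(h-1)(g_1+g_2)-\mu(|T_1|+|T_2|)+2(h-1)\nu^2+2\mu(h-1)j.
\]
Adding the three inequalities and using $|W|\le k<2j$ yields
\[
2\langle y,\Pi_Sf\rangle\le h(g_0+g_1+g_2)-\mu(|W|+|T_1|+|T_2|)+2h\nu^2+2\mu hj,
\]
as required.

(b) An initial segment consists of at most $k$ elements of $W$, possibly followed by a complete child list, and possibly ending in an initial segment of a child list. A complete child list has nonnegative score, because the empty list was a candidate. The induction hypothesis applies to the last segment, whose class is at most $k$. Adding these bounds proves (b).
\end{IEEEproof}

We now describe the algorithm. Put $Y=\|\Pi_{S_0}y\|^2$, and assume $Y>0$. Let $k$ be the class of $K$, and start with $S=S_0$. At each step, run $\mathrm{Search}(d,[n]\setminus S,k,S)$ for the prices
\[
\mu=\frac{2^{-i}Y}{8d^2K},\qquad 0\le i\le\lceil\log_2(1/\epsilon)\rceil.
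\]
Truncate each returned list to at most $4dK$ elements. Among the nonempty truncated lists $T$, add to $S$ one that maximizes $g(T\mid S)/|T|$. Stop if all lists are empty, or once at least $32d^3K\ln(1/\epsilon)$ columns have been added. The bounds on size and time follow at once.

Let $E=\|\Pi_Sy\|^2-\opt^2$, and suppose $E>\epsilon Y$. Let $X$ be an optimal support. There is $f^*\in V_{X\setminus S}$ with $\Pi_Sf^*=(\Pi_S-\Pi_{S\cup X})y$, and then
\[
\langle y,\Pi_Sf^*\rangle=\|\Pi_Sf^*\|^2=g(X\mid S)\ge E.
\]
Since $E\le Y$, one of the prices satisfies $E/(16d^2K)<\mu\le E/(8d^2K)$. For this price, Lemma \ref{lem:search}(a) with $j=K$ and $f=f^*/(2d)$ gives
\[
d\,g(T\mid S)-\mu|T|\ge\frac E{2d}-2\mu dK>0.
\]
So the returned list is nonempty, and its gain per column is at least $\mu/d$. If it is truncated, its new length is $4dK\ge2dk$, and Lemma \ref{lem:search}(b) gives a gain per column of at least $\mu/(2d)$.

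The list $T$ that the algorithm adds therefore has gain at least $E|T|/(32d^3K)$. The new excess is at most $E\exp(-|T|/(32d^3K))$. Since $E$ never increases, we have $E\le\epsilon Y$ when the algorithm stops.

\subsection{Proof of Proposition \ref{prop:coarse}}\label{pf:coarse}

We use Clarkson's iterative reweighting \cite{Cla}. Each round either produces a good set, or finds a set of small weight that meets an optimal support.

Put $r=16K^2$ and $Q=256K^3$. If $\min(m,n)\le2Q$, return any $\min(m,n)$ columns, since they span the range of $M$. Assume from now on that $m,n>2Q$. For the analysis, fix an optimal $x$ with support $X$, and write $y=Mx+e$, so that $\|e\|_\infty\le\opt$.

The algorithm starts with weight $1$ on each column and performs $\tau=\lceil4K\ln n\rceil$ rounds. We describe one round.

\emph{Choosing columns.} Let $\Omega$ be the total weight. Call a column \emph{heavy} if its weight exceeds $\Omega/Q$, and \emph{light} otherwise. There are fewer than $Q$ heavy columns.

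Choose exactly $Q$ light columns, called \emph{probes}, so that the light columns in each gap between probes weigh at most $\Omega/Q$ in total. This includes the gaps at the two ends. To do so, scan the light columns and declare a probe whenever the weight accumulated since the last probe exceeds $\Omega/Q$. This gives fewer than $Q$ probes, and the rest can be added arbitrarily.

Let $P$ consist of the heavy columns and the probes, and let $B$ be $P$ without its first probe. Record $B$. The final output is the recorded set with the smallest residual. If $\Pi_By=0$, stop.

\emph{Choosing rows.} Apply (P3) to $\Pi_By\in V_B^\perp$. Inner products with $y$ and $\ell_1$-norms are both additive over the decomposition. Hence one of its circuits $v$ satisfies
\begin{equation}\label{eq:rho}
\rho:=\frac{\langle v,y\rangle}{\|v\|_1}\ge\frac{\|\Pi_By\|^2}{\|\Pi_By\|_1}\ge\frac{\|\Pi_By\|}{\sqrt m}.
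\end{equation}
Let $M'$ and $y'$ consist of the $|P|$ rows in the support of $v$. Pad them as
\[
\hat M=\mathrm{diag}(I_r,M',I_r),\qquad\hat y=(0,y',0).
\]
The matrix $\hat M$ is TN and has $N=|P|+2r\le544K^3$ rows. With $\hat x=(0,x,0)$, we have $\|\hat y-\hat M\hat x\|_\infty\le\opt$.

\emph{The test sequence.} Let $G$ be the invertible $N\times N$ submatrix of $\hat M$ formed by $P$ and the $2r$ added columns. Call the probes and the added columns \emph{slots}, and number them $1,\dots,Q+2r$ in order. For $z\in\R^N$, let $z^\sharp$ be the restriction of $\Sigma G^{-1}z$ to the slots.

For $0\le a\le r$, put $p_a(l)=(-1)^l\binom la$, $l\in[N]$, and $u_a=p_a^\sharp$. The matrix $\Sigma G^{-1}\Sigma$ is invertible and TN. All maximal minors of $\Sigma[p_0,\dots,p_a]$ are positive multiples of Vandermonde determinants. By Cauchy--Binet, $u_0,\dots,u_r$ is a Markov system on the slots.

Write $D_az=\delta_az^\sharp$ for its divided differences. The next three lemmas show that $D_r$ amplifies noise by a bounded factor, that $D_r\hat y$ oscillates, and that the noiseless sequence oscillates little away from $X$.

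\begin{lem}\label{lem:noise}
We have $\|D_az\|_\infty\le2^a\|z\|_\infty$ for $a\le r$, and $\sum_j\theta_a(j)\le N$ for $a<r$.
\end{lem}
\begin{IEEEproof}
Fix $a$ and $j$, and let $G'$ be $G$ without the slots $j,\dots,j+a$. By the definition of divided differences, there are coefficients with
\[
z=G'\xi+\sum_{b\le a}c_bp_b,\qquad c_a=D_az(j).
\]
Let $\Delta$ be the forward difference operator. Then $\Delta^a\Sigma=(-1)^a\Sigma F$, where $F$ is a product of $a$ bidiagonal matrices, each of which adds adjacent entries. In particular, $F$ is TN. Applying $\Delta^a\Sigma$ gives
\begin{equation}\label{eq:avg}
\Delta^a\Sigma z=(-1)^a\Sigma FG'\xi+c_a\mathbf 1.
\end{equation}

The TN matrix $FG'$ has $N-a$ rows and $N-a-1$ columns. It has full column rank. Indeed, if $FG'\xi'=0$, then $G'\xi'$ is a combination of $p_0,\dots,p_{a-1}$. Since $(G'\xi')^\sharp$ vanishes at $a+1$ slots, the Markov property makes this combination zero, and so $\xi'=0$.

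The maximal minors of $FG'$, after normalization, therefore form a probability vector $\pi$ with $\pi^T\Sigma FG'=0$. By \eqref{eq:avg}, $D_az(j)$ is a convex combination of the entries of $\Delta^a\Sigma z$. This proves the first bound.

For $z=p_{a+1}$, those entries are $1,\dots,N-a$. Thus $\delta_au_{a+1}$ takes values in $[1,N]$, and the second bound follows by telescoping.
\end{IEEEproof}

\begin{lem}\label{lem:osc}
There are indices $j_0<\dots<j_r$ at which $D_r\hat y$ alternates in sign and has absolute value at least $\rho N^{-r}$.
\end{lem}
\begin{IEEEproof}
We show by induction that $D_a\hat y$ has $a+1$ alternating entries of absolute value at least $\rho N^{-a}$.

For $a=0$, let $G'$ be $G$ without the first probe, and write $\hat y=G'\xi+c_0p_0$. The non-zero entries of $v$, padded with zeros, form a vector orthogonal to the columns of $G'$. These entries alternate in sign, so $\langle v,y\rangle=\pm c_0\|v\|_1$. Hence $|c_0|=\rho$, and $c_0$ is an entry of $D_0\hat y$.

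Now let $a<r$. The vector $\hat y^\sharp$ vanishes on the first $r$ and last $r$ slots, so the first and last entries of $D_a\hat y$ are zero. Together with the $a+1$ alternating entries, they give $a+2$ successive increments of alternating sign, each of absolute value at least $\rho N^{-a}$.

By Lemmas \ref{lem:markov}(a) and \ref{lem:noise}, each increment is a positive combination of entries of $D_{a+1}\hat y$, with total coefficient at most $N$. One of those entries has the sign of the increment and absolute value at least $\rho N^{-a-1}$. Different increments use disjoint, successive ranges of indices, which completes the induction.
\end{IEEEproof}

For slots $\alpha\le\beta$, let $J(\alpha,\beta)$ be the set of light columns of $M$ that lie between these two slots, inclusive, in the column order of $\hat M$.

\begin{lem}\label{lem:sound}
If $X\cap J(\alpha,\beta)=\emptyset$, then the sequence $D_r(\hat M\hat x)(j)$, $\alpha\le j\le\beta-r$, has at most $K-1$ sign changes.
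\end{lem}
\begin{IEEEproof}
By \eqref{eq:cramer}, the sequence depends continuously on $\hat M$ when $\hat x$ and all index sets are fixed. Having $K$ sign changes is an open condition. By (P2), we may therefore assume that $\hat M$ is TP.

If $i\in X\cap P$, then $i$ is heavy or is a probe outside $[\alpha,\beta]$. In both cases $\hat M_i^\sharp$ vanishes on $[\alpha,\beta]$. Let $i_1,\dots,i_k$ be the elements of $X\setminus P$. They are light, so each lies before slot $\alpha$ or after slot $\beta$. The assertion is trivial if $k=0$ or if $[\alpha,\beta]$ has fewer than $r+k$ slots. Otherwise we show that
\begin{equation}\label{eq:extended}
u_0,\dots,u_{r-1},\ \hat M_{i_1}^\sharp,\dots,\hat M_{i_k}^\sharp
\end{equation}
is, up to signs, a Markov system on $[\alpha,\beta]$.

Fix $1\le a\le k$, let $H$ be a set of $r+a$ slots in $[\alpha,\beta]$, and let $G'$ be $G$ without these columns. Put $U=[\hat M_{i_1},\dots,\hat M_{i_a},p_0,\dots,p_{r-1}]$. Multiplication by $G^{-1}$ and Laplace expansion give
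\[
\det[G',U]=\pm\det G\cdot\det(\Sigma G^{-1}U)_H,
\]
where the subscript selects rows and the sign does not depend on $H$.

Sort the columns of $G'$ and $\hat M_{i_1},\dots,\hat M_{i_a}$ into their order in $\hat M$, obtaining an $N\times(N-r)$ TP matrix $G''$. The sign of this permutation does not depend on $H$, because each $i_b$ has all of $[\alpha,\beta]$ on one side. Laplace expansion along the last $r$ columns gives
\[
\det[G'',p_0,\dots,p_{r-1}]=\pm\sum_{I\subseteq[N],\,|I|=r}\det G''_{[N]\setminus I}\cdot\det\Big(\tbinom lb\Big)_{l\in I,\ 0\le b<r}.
\]
Here the factors $(-1)^l$ in the $p_b$ cancel the varying signs of the expansion. Every summand is positive. Thus $\det(\Sigma G^{-1}U)_H$ has a non-zero sign independent of $H$, which proves the claim about \eqref{eq:extended}.

On $[\alpha,\beta]$, the function $(\hat M\hat x)^\sharp$ lies in the span of \eqref{eq:extended}. By Lemma \ref{lem:markov}(b), its $r$th divided differences in that system have at most $k-1$ sign changes. By \eqref{eq:cramer}, they have the same numerators as $D_r(\hat M\hat x)$, and the denominators in each system have constant sign.
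\end{IEEEproof}

\emph{Updating the weights.} Scan $D_r\hat y$ to find indices as in Lemma \ref{lem:osc}. They lie in $[Q+r]$. Choose $c\in[16K]$ minimizing $j_{cK}-j_{(c-1)K}$, and put
\[
\alpha=j_{(c-1)K},\qquad\beta=j_{cK}+r.
\]
Double the weights in $J(\alpha,\beta)$. This ends the round.

The interval $[\alpha,\beta]$ has at most $(Q+r)/(16K)+r+1\le3r$ slots. Hence $J(\alpha,\beta)$ is covered by at most $3r$ probes and $3r$ gaps, and its weight before doubling is at most $6r\Omega/Q=3\Omega/(8K)$. After $\tau$ rounds, the total weight is at most $n\exp(3\tau/(8K))$.

Suppose that $\rho>(2N)^r\opt$ in some round. By Lemma \ref{lem:noise},
\[
\|D_r\hat y-D_r(\hat M\hat x)\|_\infty\le2^r\opt<\rho N^{-r}.
\]
So $D_r(\hat M\hat x)$ also alternates at $j_{(c-1)K},\dots,j_{cK}$, which gives $K$ sign changes. By Lemma \ref{lem:sound}, the round doubles the weight of an element of $X$.

If this happened in every round, some element of $X$ would have weight at least $2^{\tau/K}$. It would follow that $(\ln2-3/8)\tau/K\le\ln n$, contradicting $\tau\ge4K\ln n$. Hence $\rho\le(2N)^r\opt$ in some round. Since $2N\le(11K)^3$ and $|B|<2Q$, the proposition follows from \eqref{eq:rho}.

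\subsection{Proof of Theorem \ref{thm:gauss}}\label{pf:gauss}

Consider Theorem \ref{thm:add} with $S_0=\emptyset$ and $\epsilon=\sigma^2/(2\sigma^2+\|y\|^2)$, and Theorem \ref{thm:mult} with $\epsilon=1/(2m)$. Run the first or the second according to which term attains the minimum in $\Lambda$. In time polynomial in $m$ and $n$, this gives $\hat x$ with
\[
\|\hat x\|_0=O(K\Lambda\ln^3(2n)),\qquad\|y-M\hat x\|^2\le\|e\|^2+b,\qquad b=\sigma^2+\frac{\|e\|^2}{2m}.
\]
Let $z=M(\hat x-x_0)$, and let $S$ be the support of $\hat x-x_0$. Expanding the square gives
\[
\|z\|^2\le2\langle e,z\rangle+b\le2\|(I-\Pi_S)e\|\,\|z\|+b,
\]
and therefore $\|z\|^2\le4\|(I-\Pi_S)e\|^2+2b$.

A chi-square variable $\xi$ with at most $s$ degrees of freedom satisfies $\mathbb E\exp(\xi/4)\le2^{s/2}$. Markov's inequality and a union bound show that
\[
\|(I-\Pi_T)e\|^2\le4\sigma^2\big(|T|\ln(3n)+\ln(1/\delta)\big)\qquad\text{for all }T\subseteq[n],
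\]
except with probability at most $\delta\sum_{s\ge1}\binom ns\big(\sqrt2/(3n)\big)^s<\delta$. Similarly, $\|e\|^2\le\sigma^2(2m+4\ln(1/\delta))$ except with probability at most $\delta$. Taking $T=S$ completes the proof.

\section{Concluding Remarks}\label{sec:end}

For totally positive observation matrices, poor conditioning does not prevent efficient sparse fitting. Signed states observed in noise at arbitrary times can be fitted almost as well as by exhaustive search, provided that the estimate may have more than $K$ non-zeros.

Three limitations remain. First, the sparsity is nearly linear in $K$ for the additive guarantee, but cubic for the multiplicative one. We do not know whether the latter can be made nearly linear, and we have not optimized the constants or the running time.

Second, the guarantees free of conditioning concern outputs. The error in the state itself must depend on conditioning. Exhaustive search gives $2\beta/\gamma_{2K}$ in the setting of Corollary \ref{cor:robust}, whereas our bound involves $\gamma_s$ for a larger $s$, which can be much smaller. An approximation with at most $K$ non-zeros would close this gap.

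Finally, oscillating modes generally destroy total positivity. The proof of Theorem \ref{thm:add} uses the matrix only through \eqref{eq:split}, so it would be useful to find other classes of systems that satisfy such an inequality.

\begin{thebibliography}{99}
\bibitem{DY} W. Dai and S. Y\"uksel, ``Technical report: Observability of a linear system under sparsity constraints,'' arXiv:1204.3097, 2012.
\bibitem{Nat} B. K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol. 24, 1995.
\bibitem{DK} A. Das and D. Kempe, ``Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection,'' in \emph{Proc. ICML}, 2011.
\bibitem{AS} K. Axiotis and M. Sviridenko, ``Sparse convex optimization via adaptively regularized hard thresholding,'' in \emph{Proc. ICML}, 2020.
\bibitem{FKT} D. Foster, H. Karloff, and J. Thaler, ``Variable selection is hard,'' in \emph{Proc. COLT}, 2015.
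\bibitem{SRR} G. Schiebinger, E. Robeva, and B. Recht, ``Superresolution without separation,'' arXiv:1506.03144, 2015.
\bibitem{ETTTT} A. Eftekhari, J. Tanner, A. Thompson, B. Toader, and H. Tyagi, ``Sparse non-negative super-resolution: Simplified and stabilised,'' arXiv:1804.01490, 2018.
\bibitem{BLPF} B. Bernstein, S. Liu, C. Papadaniil, and C. Fernandez-Granda, ``Sparse recovery beyond compressed sensing: Separable nonlinear inverse problems,'' arXiv:1905.04627, 2019.
\bibitem{CKPS} X. Chen, D. M. Kane, E. Price, and Z. Song, ``Fourier-sparse interpolation without a frequency gap,'' in \emph{Proc. FOCS}, 2016.
\bibitem{CCSW} D. Cai, X. Chen, X. Shao, and Y. Wang, ``Improved algorithms for learning Fourier-sparse signals,'' arXiv:2608.06385, 2026.
\bibitem{Ost} D. M. Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,'' arXiv:2411.03383, revised 2026.
\bibitem{Pin} A. Pinkus, \emph{Totally Positive Matrices}. Cambridge University Press, 2010.
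\bibitem{Roc} R. T. Rockafellar, ``The elementary vectors of a subspace of $R^N$,'' in \emph{Combinatorial Mathematics and Its Applications}. University of North Carolina Press, 1969.
\bibitem{Muh} G. M\"uhlbach, ``A recurrence formula for generalized divided differences and some applications,'' \emph{J. Approx. Theory}, vol. 9, 1973.
\bibitem{Smi} P. W. Smith, ``An improvement theorem for Descartes systems,'' \emph{Proc. Amer. Math. Soc.}, vol. 70, 1978.
\bibitem{KS} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{CP} C. Chekuri and M. P\'al, ``A recursive greedy algorithm for walks in directed graphs,'' in \emph{Proc. FOCS}, 2005.
\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, ``On the power of preconditioning in sparse linear regression,'' in \emph{Proc. FOCS}, 2021.
\bibitem{RWY} G. Raskutti, M. J. Wainwright, and B. Yu, ``Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
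\bibitem{BRT} P. J. Bickel, Y. Ritov, and A. B. Tsybakov, ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Ann. Statist.}, vol. 37, 2009.
\bibitem{Sch} B. Schwarz, ``Totally positive differential systems,'' \emph{Pacific J. Math.}, vol. 32, 1970.
\bibitem{MS} M. Margaliot and E. D. Sontag, ``Revisiting totally positive differential systems: A tutorial and new results,'' arXiv:1802.09590, 2018.
\bibitem{Cla} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol. 42, 1995.
\end{thebibliography}

\end{document}
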